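# Conditional $L_1$-medians in polynomial dimension from stationary strongly mixing observations, with no mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ observations of a stationary strongly mixing sequence, and an arbitrary norm on the response space. We construct an estimate of the conditional $L_1$-median whose expected excess prediction risk tends to zero, uniformly over convex models with a common bound and dimension at most $n^{1/320}$. The mixing coefficients are unknown and may decrease arbitrarily slowly, and the response needs no moment. The result extends to every convex loss that is Lipschitz in the geometry of its parameter set. The $L_1$-median of the empirical distribution does not have this property. For suitable strictly convex norms and bounded processes, depending on $n$, it fails in dimension of order $(\log n)^2$ under any prescribed polynomial mixing rate.

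*AMS 2020 subject classification.* Primary 62G05; secondary 62M10, 60G10, 90C15.

*Keywords:* Conditional $L_1$-median, strong mixing, high dimension, stochastic convex optimization.

## 1. Introduction

Berlinet, Cadre and Gannoun (2001) study the prediction of a dependent vector by the $L_1$-median of an estimated conditional distribution. They allow any strictly convex norm and strong mixing with no rate. However, the dimension $d$ is fixed, and the convergence of the estimated distribution is a hypothesis. When many series or many horizons are predicted together, $d$ is large. We ask how large a problem can be solved from stationarity and strong mixing alone, and whether the plug-in estimate solves it.

For independent data, empirical minimization of a bounded Lipschitz convex loss needs a sample size about linear in the dimension (Feldman (2016), Carmon, Livni and Yehudayoff (2023)). Under absolute regularity one can compare the sample with independent blocks or use online algorithms (Agarwal and Duchi (2013), Deb and Mukherjee (2024)). Strong mixing gives less. It provides a dimension-free covariance inequality in Hilbert spaces (Dehling and Philipp (1982)); for statistical results under this condition, see Steinwart, Hush and Scovel (2009) and Lovas and Tukora (2026). Replacing a general norm by a Euclidean one multiplies the covariance bound by $d$, and this factor must be absorbed by the mixing rate. We know of no earlier result that allows a power of $n$ as dimension for every norm and every rate.

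Theorem 1 gives such a result for stationary sequences and bounded convex models. Theorem 3 shows that the plug-in estimate cannot be used: for some norms it fails with $\exp(c\sqrt d)$ polynomially mixing observations, while a power of $d$ is enough for our estimate.

Several ideas are borrowed. We iterate the median of means (Nemirovsky and Yudin (1983), Minsker (2015)) as in the remedian of Rousseeuw and Bassett (1990). Random rounding as a protection against adaptive use of the data is due to Impagliazzo et al (2022). The reduction of convex optimization to mean estimation by queries follows Feldman, Guzmán and Vempala (2017). For some norms, polynomially many queries of constant accuracy on single observations cannot estimate a mean (Li et al (2019)). Our main step, Lemmas 6 and 7, overcomes this by querying ridge regressions on blocks of observations. It rescales the space in the spirit of Dunagan and Vempala (2008), with the divergence of Sra (2016) as potential. Naor (2021) gives a different transfer of Hilbertian inequalities to general norms.

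## 2. Definitions, notation and main results

Let $(X_i,Y_i)$, $i\ge1$, take values in $R^s\times R^d$ and have the law of $(X,Y)$. Let $\|\cdot\|$ be any norm on $R^d$. Euclidean norms are written $|\cdot|$. Put

$$\varphi(a,x)=E\big[\|Y-a\|-\|Y\|\ \big|\ X=x\big].$$

A minimizer $\mu(x)$ of $\varphi(\cdot,x)$ is a conditional $L_1$-median. It is unique if the norm is strictly convex and the conditional law is not carried by a line (Kemperman (1987)). The risk of a bounded predictor $t:R^s\to R^d$ is

$$\Phi(t)=\int\varphi(t(x),x)\,P_X(dx),$$

which is finite without any moment condition. The plug-in estimate is

$$\mu_n(x)=\arg\min_a\sum_{i=1}^n\|Y_i-a\|\,K\Big(\frac{x-X_i}{h_n}\Big).$$

The coefficient $\alpha(k)$ of a sequence is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the terms of index at most $j$, and all events $B$ determined by those of index at least $j+k$. Set

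$$N=\lfloor n^{1/320}\rfloor .$$

We use three hypotheses.

**(H1)** The sequence of observations is strictly stationary.

**(H2)** The model is $\mathcal M=\{t_\theta=\sum_{j=1}^p\theta_j\psi_j:\ \theta\in\Theta\}$, where the $\psi_j:R^s\to R^d$ are Borel functions, $\Theta\subset R^p$ is compact and convex, and $\|t(x)\|\le r$ for all $t\in\mathcal M$ and all $x$.

**(H3)** $p\le N$.

**Comments on hypotheses**

Hypothesis **(H2)** covers bounded piecewise constant predictors, splines, and autoregressions on bounded transforms of many lags. Constant predictors give the unconditional median, with $p=d$.

Some polynomial restriction is needed in **(H3)** even under independence: with $2n$ equiprobable cells, at least half of the cells contain no observation. We have not optimized the exponent or the constants, and the estimate is not meant as a practical algorithm. Its error is averaged over $x$ and over the sample. We claim neither uniform nor almost sure convergence.

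**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*i) Under **(H1)**, **(H2)** and **(H3)**, there is an estimate $\hat\mu_n\in\mathcal M$, depending only on the data, the norm and the model, such that*

$$E\,\Phi(\hat\mu_n)-\inf_{\mathcal M}\Phi\le Cr\,\big(\alpha(N)+1/N\big)^{1/4}.$$

*ii) More generally, let $(Z_i)$ be strictly stationary and let $\Theta\subset R^p$ be compact and convex, with $p\le N$. For each $\theta\in\Theta$ let $f(\theta,\cdot)$ be integrable and $g(\theta,\cdot)$ measurable. Assume that, for all $z$ and all $\theta,\theta',\theta''\in\Theta$,*

$$f(\theta',z)\ge f(\theta,z)+\langle g(\theta,z),\theta'-\theta\rangle,\qquad |\langle g(\theta,z),\theta'-\theta''\rangle|\le1. \tag{1}$$

*Put $F(\theta)=Ef(\theta,Z_1)$. There is an estimate $\hat\theta_n\in\Theta$, depending only on $Z_1,\dots,Z_n$, $\Theta$, $f$ and $g$, such that*

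$$E\,F(\hat\theta_n)-\inf_\Theta F\le C\big(\alpha(N)+1/N\big)^{1/4}.$$

In the next statement the process, the norm and the dimension $d$ may depend on $n$.

**Corollary 2.** *Assume **(H1)**, $X\in[0,1]^s$ with $s$ fixed, $d=o(n^{1/320})$, and that the mixing coefficients are bounded by a fixed sequence tending to zero. Assume that the functions $\mu$ are bounded by a known constant $r$ and have a common modulus of continuity. Assume finally uniform uniqueness: for every $\varepsilon>0$ there is $\eta>0$, independent of $n$ and $x$, such that*

$$\|a-\mu(x)\|\ge\varepsilon\ \Longrightarrow\ \varphi(a,x)-\varphi(\mu(x),x)\ge\eta .$$

*Then there are estimates $\hat\mu_n$ with $E\int\|\hat\mu_n-\mu\|\,dP_X\to0$.*

For the negative result we take $X$ constant and drop it from the notation. Then $\mu_n$ is the $L_1$-median of the empirical distribution.

**Theorem 3.** *For every $\nu\ge1$ there is a constant $C_\nu$ such that the following holds for all large $n$ and all $d\ge C_\nu(\log n)^2$. There are a strictly convex norm on $R^d$ and a strictly stationary sequence $(Y_i)$, with marginal law not carried by a line, such that $\|Y_i\|\le2$, $\alpha(k)\le k^{-\nu}$ for all $k\ge 1$, and*

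$$P\big(\varphi(\mu_n)-\varphi(\mu)\ge1/200\big)\ge1-1/n .$$

In this example $\|\mu\|\le4$, so Theorem 1 applies with $r=4$ whenever $d\le N$.

We now prove four lemmas. In them, $(Z_i)$ is a stationary sequence with $\alpha(1)\le\alpha$, and a *block* is an interval of indices. We put

$$\delta=\alpha+1/N,\qquad \tau=1000\sqrt\delta,$$

and assume $\delta\le\delta_0$. Here $\delta_0$ is an absolute constant, small enough for the numerical inequalities below. In particular $N$ is large. None of the constructions uses the value of $\alpha$.

The first lemma is the inequality of Dehling and Philipp (1982), up to its constant.

**Lemma 4.** *If $U$ and $V$ are bounded Euclidean random vectors depending on disjoint blocks, then*

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha\,\sup|U|\,\sup|V|.$$

*Proof.* By approximation, let $U$ and $V$ be constant on the atoms of finite partitions $(A_i)$ and $(B_j)$. The scalar covariance inequality bounds the bilinear form with matrix $P(A_i\cap B_j)-P(A_i)P(B_j)$ by $4\alpha$ on arguments in $[-1,1]$. Grothendieck's inequality extends such a bound to arguments in a Euclidean unit ball, at the cost of a factor less than 2. □

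Consequently, if $U_1,\dots,U_k$ have the same law, depend on disjoint blocks and satisfy $|U_i|\le\rho$, then

$$E\Big|\frac1k\sum_iU_i-EU_1\Big|^2\le\rho^2\Big(\frac1k+8\alpha\Big). \tag{2}$$

A *query* is a measurable function $q$ of $m\le N^6$ consecutive observations, with values in the Euclidean unit ball of dimension at most $N^2$. Its mean is $Pq=Eq(Z_1,\dots,Z_m)$. An answer is *accurate* if it is within $\tau$ of $Pq$. A *strategy* chooses each query as a function of the preceding answers.

**Lemma 5.** *There is a randomized answering rule, based on $N^{319}$ observations and with finitely many possible answers, with the following property. For every strategy asking at most $N^4$ queries, all answers are accurate with probability at least $1-72\delta$.*

*Proof.* There are three steps. Medians are taken coordinatewise, and the smallest one is chosen in case of ambiguity.

*Step 1. Two elementary facts.*

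(a) If a probability measure gives mass at least $3/4$ to the ball of centre $b$ and radius $\rho$, its median $c$ satisfies $|c-b|\le2\rho$. Indeed, the set $\{x:|x_i-b_i|\ge|c_i-b_i|\}$ has mass at least $1/2$, so it meets the ball in mass at least $1/4$. Integrating $|x-b|^2$ over the ball gives $|c-b|^2/4\le\rho^2$.

(b) Consider $k$ events of probability at most $1/8$ that depend on disjoint blocks. By Chebyshev's inequality, more than $k/4$ of them occur with probability at most $16/k+64\alpha$.

*Step 2. An almost deterministic estimate.* Let $q$ take values in a Euclidean unit ball of any dimension. A value of level 0 is the average of $q$ over $N$ consecutive blocks of length $N^6$. A value of level $j+1$ is obtained from $2^{28}$ consecutive values of level $j$: split them into $2^{19}$ consecutive groups of size $2^9$, average each group, and take the median of these averages.

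Put $\rho_j=400\sqrt\delta\,2^{-j}$. We claim that there are nonrandom vectors $b_j$, with $b_0=Pq$ and $|b_{j+1}-b_j|\le\rho_j$, such that a value $x_j$ of level $j$ satisfies

$$P(|x_j-b_j|>\rho_j)\le2^{-14}. \tag{3}$$

For $j=0$ this follows from (2). Given (3), set

$$b_{j+1}=b_j+E\big[(x_j-b_j)1_{\{|x_j-b_j|\le\rho_j\}}\big].$$

Apply (2) to the truncated vectors. A group average is farther than $\rho_j/4$ from $b_{j+1}$ with probability at most

$$2^9\,2^{-14}+16(2^{-9}+8\alpha)\le1/8 .$$

By (b) and (a), the median is within $\rho_j/2$ of $b_{j+1}$, except with probability $2^{-15}+64\alpha\le2^{-14}$. This proves the claim.

Choose $\ell$ with $N^{11}\le2^\ell<2N^{11}$. Let $\hat Pq$ be the median of $N$ consecutive values of level $\ell$. It uses $N^82^{28\ell}\le N^{319}$ observations. Let $c(q)$ be the median of the law of $x_\ell$. From (3), (a) and (b), and since $\rho_0\le1$,

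$$|c(q)-Pq|\le2\rho_0,\qquad P\big(|\hat Pq-c(q)|>4N^{-11}\big)\le64\delta. \tag{4}$$

Both $\hat P$ and $c$ act coordinatewise and are positively homogeneous.

*Step 3. Rounding.* Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. If the $t$-th query is $q$, we answer

$$N^{-2}\lfloor N^2\hat Pq+U_t\rfloor,$$

coordinatewise. Define an ideal run of the strategy by using $c(q)$ in place of $\hat Pq$. Its answers are within $2\rho_0+1/N\le\tau$ of the means. Its $t$-th query $q_t^*$ depends only on $U_1,\dots,U_{t-1}$.

Condition on $(U_t)$ and apply (4) to the concatenation of all the $q_t^*$, divided by $N^2$. With probability at least $1-64\delta$, every coordinate of every $\hat Pq_t^*-c(q_t^*)$ is at most $4N^{-9}$ in absolute value.

A given coordinate of $N^2c(q_t^*)+U_t$ is within $4N^{-7}$ of an integer with probability at most $8N^{-7}$, and there are at most $N^6$ coordinates in all. Outside these exceptional events, the real and ideal runs coincide, by induction on $t$. □

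The accuracy $\tau$ may be much larger than any negative power of $p$. The next two lemmas turn it into accuracy in an arbitrary norm without losing a power of $p$.

Let $\zeta$ be a measurable $R^p$-valued function with $|\zeta|^2\le8N$, and put $\zeta_i=\zeta(Z_i)$. For a block $I$, let $\bar\zeta_I$ and $S_I$ be the averages of $\zeta_i$ and $\zeta_i\zeta_i^\top$ over $I$. The ridge regression of the constant 1 on the $\zeta_i$ is

$$z_I(\lambda)=(S_I+\lambda\,\mathrm{Id})^{-1}\bar\zeta_I .$$

Fix $T\ge1$. Put $\lambda_k=2^kT$, $J=\lceil\log(8N)/\log(4/3)\rceil$ and

$$y_I=(y_{I,k})_{0\le k\le2J},\qquad y_{I,k}=\sqrt{\lambda_k}\,z_I(\lambda_k).$$

For $0\le j\le2J$, let $y_j=y_{\{1,\dots,2^j\}}$ and $b_j=(b_{j,k})_k=Ey_j$.

**Lemma 6.** *The following hold.*

*i) $|y_I|^2\le2$.*

*ii) If $S$ is symmetric and $S-E\zeta_1\zeta_1^\top$ is positive semidefinite, then*

$$\sum_kb_{j,k}^\top(\mathrm{Id}+S)^{-1}b_{j,k}\le2/T .$$

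*iii) If $|\langle w,\zeta\rangle|\le1$ everywhere, then*

$$\big\langle w,\,E\zeta_1-\sqrt T\,b_{2J,0}\big\rangle^2\le\frac1T+32\alpha+2\max_j|b_j|^2 .$$

*Proof.* *Step 1. One block.* Define

$$L_I(w,\lambda)=2\langle w,\bar\zeta_I\rangle-w^\top(S_I+\lambda\,\mathrm{Id})w,$$

$$H_I(\lambda)=\max_wL_I(w,\lambda)=\bar\zeta_I^\top(S_I+\lambda\,\mathrm{Id})^{-1}\bar\zeta_I .$$

The maximum is attained at $z_I(\lambda)$. Since $2x-x^2\le1$, we have $0\le H_I\le1$. Diagonalizing $S_I$ gives

$$\tfrac12|y_{I,k}|^2\le H_I(\lambda_k)-H_I(\lambda_{k+1})\le|y_{I,k}|^2. \tag{5}$$

Summing over $k$ proves i).

Write $z=z_I(\lambda)$. Then

$$\lambda z=\bar\zeta_I-S_Iz=\frac1{|I|}\sum_{i\in I}\zeta_i\,(1-\langle z,\zeta_i\rangle). \tag{6}$$

The average of $(1-\langle z,\zeta_i\rangle)^2$ equals $1-H_I(\lambda)-\lambda|z|^2\le1$. The Cauchy–Schwarz inequality therefore gives $\langle w,b_{j,k}\rangle^2\le w^\top Sw/\lambda_k$ for every $w$. Taking $w=(\mathrm{Id}+S)^{-1}b_{j,k}$ bounds the $k$-th term in ii) by $1/\lambda_k$. This proves ii).

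Put $G_j(k)=EH_{\{1,\dots,2^j\}}(\lambda_k)$. For $w$ as in iii),

$$\langle w,S_Iz\rangle^2\le(w^\top S_Iw)(z^\top S_Iz)\le H_I(\lambda).$$

By (6) with $\lambda=T$, the left side of iii) is at most $G_{2J}(0)$.

*Step 2. Two blocks.* Let $I$ and $I'$ be adjacent blocks of length $2^j$. We have

$$L_I(w,\lambda)\le H_I(\lambda)-\lambda|w-z_I(\lambda)|^2,$$

and likewise for $I'$. Averaging and maximizing over $w$ yields

$$H_{I\cup I'}(\lambda_k)\le\tfrac12\big(H_I(\lambda_k)+H_{I'}(\lambda_k)\big)-\tfrac14|y_{I,k}-y_{I',k}|^2 .$$

In particular $G_j(k)$ is nonincreasing in $j$. Let $e_j(k)$ be the positive part of $E\langle y_{I,k},y_{I',k}\rangle$. Stationarity and (5) give

$$G_{j+1}(k)\le\tfrac12G_j(k)+\tfrac12G_j(k+1)+\tfrac12e_j(k). \tag{7}$$

Apply Lemma 4 to $y_I$ and $y_{I'}$, restricted to the indices $k$ with $e_j(k)>0$. By i),

$$\sum_ke_j(k)\le|b_j|^2+16\alpha. \tag{8}$$

*Step 3. Conclusion.* Let $B_i$ be binomial with parameters $i$ and $1/2$. Iterating (7) gives, for $J<i\le2J$,

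$$G_{2J}(0)\le G_i(0)\le EG_0(B_i)+\frac12\sum_{j<i}Ee_j(B_{i-1-j}).$$

Since $G_0(k)\le8N/\lambda_k$, the first term is at most $8N(3/4)^J/T\le1/T$. Now average over the $J$ values of $i$. As $\sum_{i\ge0}P(B_i=k)=2$ for every $k$, we obtain

$$G_{2J}(0)\le\frac1T+\frac1J\sum_{j<2J}\sum_ke_j(k).$$

Assertion iii) follows from (8). □

**Lemma 7.** *Let $p\le N$ and $T\ge1$. Let $\mathcal U\subset R^p$ contain the Euclidean unit ball and be contained in the ball of radius $\sqrt N$. Let $\xi$ be a measurable function with $|\langle u,\xi\rangle|\le1$ for all $u\in\mathcal U$. There is a strategy that asks $O(N\log^2N)$ queries, whatever the answers, and returns a vector $\hat g$. If $T\le1/\tau$ and all answers are accurate, then*

$$\sup_{u\in\mathcal U}|\langle u,\hat g-E\xi(Z_1)\rangle|\le20/\sqrt T .$$

*Proof.* *Step 1. The strategy.* We maintain a positive definite matrix $A$, initially $\mathrm{Id}$. A *move* replaces $A$ by $A^{1/2}(\mathrm{Id}+\Delta)A^{1/2}$. At each round, use the first rule that applies.

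(R1) If $u^\top Au>8$ for some $u\in\mathcal U$, put $w=A^{1/2}u/|A^{1/2}u|$ and move with $\Delta=-ww^\top/2$.

(R2) If $A$ has a unit eigenvector $w$ with eigenvalue less than $1/(8N)$, move with $\Delta=ww^\top$.

(R3) Otherwise put $\zeta=A^{-1/2}\xi$. Since $|\xi|\le1$, we have $|\zeta|^2\le8N$. Ask the queries $y_j/\sqrt2$ for $0\le j\le2J$. They are allowed, by Lemma 6 i) and because $2^{2J}\le N^6$ and $p(2J+1)\le N^2$. Multiply the answers by $\sqrt2$ to get vectors $\hat b_j$. If $|\hat b_j|^2>64/T$ for some $j$, move with

$$\Delta=|\hat b_j|^{-2}\sum_k\hat b_{j,k}\hat b_{j,k}^\top .$$

If there is no such $j$, stop and return $\hat g=\sqrt T\,A^{1/2}\hat b_{2J,0}$.

If the number of moves exceeds $4N\log(9N)$, stop and return 0. This gives the bound on the number of queries.

From now on, assume that $T\le1/\tau$ and that the answers are accurate. Then $\alpha\le1/T$ and $|\hat b_j-b_j|\le\sqrt2/T$.

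*Step 2. The limit on the number of moves is not exceeded.* Put

$$\Sigma=E\xi(Z_1)\xi(Z_1)^\top+\mathrm{Id}/N,\qquad S=A^{-1/2}\Sigma A^{-1/2}.$$

If $s_1,\dots,s_p$ are the eigenvalues of $S$, then

$$\Psi(A):=2\log\det(A+\Sigma)-\log\det A-\log\det\Sigma=\sum_i\log\frac{(1+s_i)^2}{s_i}\ge0 .$$

Initially $1/N\le s_i\le2$, so $\Psi\le N\log(9N)$. A move changes $\Psi$ by

$$2\log\det\big(\mathrm{Id}+(\mathrm{Id}+S)^{-1}\Delta\big)-\log\det(\mathrm{Id}+\Delta). \tag{9}$$

It suffices to show that (9) is less than $-1/4$.

Under (R1), $w^\top Sw=u^\top\Sigma u/u^\top Au\le1/4$. By Jensen's inequality, $w^\top(\mathrm{Id}+S)^{-1}w\ge4/5$. So (9) is at most $2\log(3/5)+\log2<-1/4$.

Under (R2) and (R3), $\Delta$ is positive semidefinite with trace 1, and

$$\mathrm{tr}\big((\mathrm{Id}+S)^{-1}\Delta\big)\le1/8 .$$

For (R2), this holds because $w^\top S^{-1}w\le Nw^\top Aw$. For (R3), Lemma 6 ii) and the triangle inequality bound the trace by $(2\sqrt{2/T})^2/(64/T)=1/8$. Since $\det(\mathrm{Id}+\Delta)\ge2$, the quantity (9) is at most $1/4-\log2<-1/4$.

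*Step 3. The returned vector.* The strategy therefore stops in (R3), where $|b_j|^2\le(8+\sqrt2)^2/T\le89/T$ for all $j$. For $u\in\mathcal U$ put $w=A^{1/2}u$. Then $|w|^2\le8$ and $\langle w,\zeta\rangle=\langle u,\xi\rangle$. Lemma 6 iii) gives

$$|\langle u,\hat g-E\xi(Z_1)\rangle|\le\sqrt{211/T}+\sqrt8\,\sqrt T\,\sqrt2/T\le20/\sqrt T.\qquad\square$$

## 3. Proofs of Theorem 1 and Corollary 2

We begin with part ii). Keep only $Z_N,Z_{2N},\dots$. This leaves at least $N^{319}$ terms of a stationary sequence whose first mixing coefficient is at most $\alpha=\alpha(N)$.

By (1), $F$ is convex and $|f(\theta,z)-f(\theta',z)|\le1$. The excess risk is thus at most 1, and the assertion is trivial when $\delta>\delta_0$. If $N<1/\delta_0$, we return any point of $\Theta$. Otherwise we use the construction below, which has to be analysed only for $\delta\le\delta_0$.

Restricting to the affine hull, we may assume that $\Theta$ has interior points. By John's theorem there are coordinates in which $\mathcal U=\Theta-\Theta$ contains the Euclidean unit ball and is contained in the ball of radius $\sqrt p$.

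Fix $\theta_1\in\Theta$. For each power of two $T\in[1,N]$, compute

$$\theta_{t+1}=\Pi\big(\theta_t-N^{-1/2}\hat g_t\big),\qquad1\le t\le N^2 .$$

Here $\Pi$ is the Euclidean projection on $\Theta$, and $\hat g_t$ is given by Lemma 7 for $\xi=g(\theta_t,\cdot)$. Let $\bar\theta_T$ be the average of $\theta_1,\dots,\theta_{N^2}$. Finally, ask the queries $f(\bar\theta_T,\cdot)-f(\theta_1,\cdot)$, and let $\tilde\theta$ be a point $\bar\theta_T$ with the smallest answer.

The whole procedure is a strategy with $O(N^3\log^3N)\le N^4$ queries. We answer them by Lemma 5. Suppose that all answers are accurate, and let $T\le1/\tau$. Then $|\hat g_t|\le21$, and for every $\theta\in\Theta$,

$$|\theta_{t+1}-\theta|^2\le|\theta_t-\theta|^2-2N^{-1/2}\langle\hat g_t,\theta_t-\theta\rangle+441/N .$$

Since $|\theta_1-\theta|^2\le N$, the average of $\langle\hat g_t,\theta_t-\theta\rangle$ is at most $221/\sqrt N$. By (1), Lemma 7 and convexity,

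$$F(\bar\theta_T)-F(\theta)\le20/\sqrt T+221/\sqrt N .$$

One of the values of $T$ lies in $[1/(2\tau),1/\tau]$, and the final selection loses at most $2\tau$. Adding the probability of an inaccurate answer, we get

$$EF(\tilde\theta)-\inf_\Theta F\le20\sqrt{2\tau}+221/\sqrt N+2\tau+72\delta\le C\delta^{1/4}.$$

The variable $\tilde\theta$ takes finitely many values. Let $\hat\theta_n$ be its conditional mean given the data. This estimate is not randomized, and it satisfies the same bound by Jensen's inequality.

For part i), apply ii) to

$$f(\theta,(x,y))=\big(\|y-t_\theta(x)\|-\|y\|\big)/(2r).$$

If $v(\cdot)$ is a Borel selection of subgradients of the norm, take

$$g_j(\theta,(x,y))=-\langle v(y-t_\theta(x)),\psi_j(x)\rangle/(2r).$$

Condition (1) holds because $\|t_{\theta'}(x)-t_{\theta''}(x)\|\le2r$. □

To prove Corollary 2, divide $[0,1]^s$ into $k^s$ equal cubes, where $k=\lfloor(N/d)^{1/s}\rfloor\to\infty$. Let $\mathcal M$ consist of the functions that are constant on each cube and bounded by $r$. The common modulus of continuity gives $\inf_{\mathcal M}\Phi-\Phi(\mu)\to0$. By Theorem 1, $E\Phi(\hat\mu_n)-\Phi(\mu)\to0$. Uniform uniqueness gives

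$$\int\|\hat\mu_n-\mu\|\,dP_X\le\varepsilon+\frac{2r}\eta\big(\Phi(\hat\mu_n)-\Phi(\mu)\big),$$

and the conclusion follows. □

## 4. Proof of Theorem 3

The auxiliary notation of this section is independent of the preceding proofs. We first construct a mixing sequence over a finite field whose first $n$ terms lie in a hyperplane, and then we construct the norm. The loss in Step 3 is modelled on that of Feldman (2016). For independent samples of size proportional to $d$, Burla and Livni (2026) showed that a unique empirical minimizer can overfit, and our device for forcing uniqueness is in the same spirit.

*Step 1. The process.* Let $L$ be the least integer with $0.3\cdot2^L\ge n$. Let $b=\lceil C'_\nu\log n\rceil$ with $C'_\nu$ large, and put $M=b(L+1)$ and $V=\mathbb F_2^{2M}$.

For $0\le\ell\le L$, items arrive in queue $\ell$ according to a Poisson process on $R$ of intensity $b2^{-\ell}$. An item dies at the $b$-th later arrival in its queue. Each item $i$ carries a uniform vector $\lambda_i\in V$. All these variables are independent, and exactly $M$ items are alive at any time.

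Given them, draw the $W_t$, $t\in\mathbb Z$, independently, with $W_t$ uniform on the subspace orthogonal to all the vectors alive at time $t-1/2$. This sequence is stationary. The subspaces have dimension at least $M$, so

$$P(W_t=0)\le2^{-M},\qquad P(W_t=W_{t'})\le2^{-M}\quad(t\ne t').$$

The law of $W_1$ is invariant under the linear group. Hence

$$P(\theta\cdot W_1=1)\ge1/3\qquad\text{for every }\theta\in V\setminus\{0\}. \tag{10}$$

Let $\omega$ denote the arrival times. For each $\ell$, split $(-0.6\cdot2^\ell,\,0.6\cdot2^\ell)$ into four equal intervals. Call $\omega$ *regular* if, for every $\ell$, each of these intervals contains more than $b/4$ and fewer than $b/3$ arrivals of queue $\ell$. The counts are Poisson with mean $0.3b$. So $\omega$ is irregular with probability at most $8(L+1)e^{-cb}$, where $c>0$ is absolute.

If $\omega$ is regular, the last item to enter queue $L$ before time 0 survives until time $n$. Its vector is nonzero with probability $1-2^{-2M}$. Call a subset $\mathcal S$ of $V$ *admissible* if it has $n$ elements and is orthogonal to some nonzero vector, and fix such a vector $\theta(\mathcal S)$. For large $n$ we have shown that

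$$P\big(\{W_1,\dots,W_n\}\text{ is admissible}\big)\ge1-1/n. \tag{11}$$

*Step 2. The mixing coefficients.* Let the event $A$ depend on $(W_t)_{t\le0}$ and the event $B$ on $(W_t)_{t\ge1}$. Then $P(A|\omega)$ depends only on the arrivals before time 0, and $P(B|\omega)$ only on those after time 0. These two variables are independent, so it suffices to bound the covariance of $1_A$ and $1_B$ given $\omega$.

Fix a regular $\omega$. Let $f$ and $h$ be the probabilities of $A$ and $B$ given $\omega$ and the vectors alive at time 0. Given these variables, $A$ and $B$ are independent. Expanding in the characters $(-1)^{\sum_i\sigma_i\cdot\lambda_i}$, $\sigma\in V^M$, we find that the covariance given $\omega$ equals

$$\sum_{\sigma\ne0}\hat f(\sigma)\hat h(\sigma). \tag{12}$$

Suppose that items $i$ and $j$ are alive at time 0 and that $j$ is older. Replacing $\lambda_i$ by $\lambda_i+\lambda_j$ changes none of the subspaces before time 0, so it leaves $f$ unchanged. Therefore $\hat f$ is invariant under the substitution $\sigma_j\mapsto\sigma_j+\sigma_i$.

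Among the items in the support of $\sigma$, let $i$ be the youngest, born at time $-u$, and let $v$ be the earliest time of death. The term of (12) vanishes unless $u,v\ge1/2$. Consider first the remaining terms with $u\le v$.

Item $i$ lives throughout $(-u,u)$, so regularity gives $u\le0.6\cdot2^L$. Choose $\ell$ with $0.3\cdot2^\ell<u\le0.6\cdot2^\ell$. Let $E_i$ be the set of items of queue $\ell$ that die in $(0,\,0.3\cdot2^\ell)$. This set depends on $\sigma$ only through $i$, and it has more than $b/4$ elements. They are older than $i$, because three of our four intervals contain fewer than $b$ arrivals. They are outside the support of $\sigma$, because they die before $v$.

Copying $\sigma_i$ into the positions of any subset of $E_i$ gives an index with the same coefficient $\hat f$. From the new index one recovers $i$, then $E_i$, then $\sigma$. So all the indices obtained in this way are distinct. By Parseval's identity, the sum of $\hat f(\sigma)^2$ over the terms under consideration is at most $2^{-b/4}$. By the Cauchy–Schwarz inequality, they contribute at most $2^{-b/8}$ to (12).

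The terms with $v<u$ are treated by reversing time and exchanging $f$ and $h$. Thus, for $C'_\nu$ large enough,

$$\alpha(1)\le2^{1-b/8}+8(L+1)e^{-cb}\le n^{-2\nu}.$$

This proves $\alpha(k)\le k^{-\nu}$ for $k\le n^2$.

For $k>n^2$, the covariance given $\omega$ vanishes unless some item survives the whole gap. Since $2^L\le7n$, Chernoff's bound for Poisson variables shows that this has probability at most

$$(L+1)\exp\big(b-bk/(14n)\big).$$

As $k/n\ge\sqrt k>n$, this is at most $k^{-\nu}$ for large $n$.

*Step 3. A family of convex losses.* Write $R^d=R^{d_1}\times R^{d_2+1}$, where $d_1$ and $d_2$ exceed a large multiple of $M$. This is possible because $M=O((\log n)^2)$. Random signs and Hoeffding's inequality give unit vectors $(y_w)_{w\in V}$ in $R^{d_1}$ and $(u_\theta)_{\theta\in V}$ in $R^{d_2}$ such that distinct members of each family have inner product at most $1/20$ in absolute value. Set

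$$Y_t=(y_{W_t},0).$$

The law of $Y_t$ is not carried by a line, and the mixing bounds of Step 2 hold for $(Y_t)$.

Choose rationally independent numbers $v_w\in(0,1)$, $w\in V$. For admissible $\mathcal S$, put

$$z_{\mathcal S}=\frac1n\sum_{w\in\mathcal S}v_w,\qquad e_{\mathcal S}=(u_{\theta(\mathcal S)},z_{\mathcal S})\in R^{d_2+1}.$$

The numbers $z_{\mathcal S}$ are distinct. For $e=(a,z)\in R^{d_2}\times R$, define

$$\Gamma(e)=\max_{\mathcal S}\big\{z_{\mathcal S}z-z_{\mathcal S}^2/2+\varepsilon|e-e_{\mathcal S}|\big\},$$

$$h_w(e)=\frac1{20}\max\Big\{0,\ \max_{\theta:\ \theta\cdot w=1}\big(\langle u_\theta,a\rangle-\tfrac12\big)\Big\}+\varepsilon\big(\Gamma(e)-v_wz\big).$$

Here $\varepsilon>0$ will be taken small. Since $z_{\mathcal S}z-z_{\mathcal S}^2/2=z^2/2-(z-z_{\mathcal S})^2/2$, the maximum defining $\Gamma(e_{\mathcal S})$ is then attained at $\mathcal S$. The first term of $h_w$ is nonnegative, and it vanishes at $e_{\mathcal S}$ when $w\in\mathcal S$. Consequently

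$$\frac1n\sum_{w\in\mathcal S}\big(h_w(e)-h_w(e_{\mathcal S})\big)\ge\varepsilon^2|e-e_{\mathcal S}|. \tag{13}$$

On the other hand, (10) gives, for each fixed admissible $\mathcal S$,

$$Eh_{W_1}(e_{\mathcal S})-Eh_{W_1}(0)\ge1/120-O(\varepsilon). \tag{14}$$

*Step 4. The norm.* For small $\varepsilon$, each $h_w$ is the maximum of a compact family of affine functions $\beta+\langle\gamma,e\rangle$ with $|\beta|,|\gamma|\le1/10$. Moreover $h_w(e)\ge-1/10$ for $|e|\le2$. Define a seminorm on $R^d$ by

$$\mathcal N(x,e)=\max\big|\langle(1+\beta)y_w+q,\,x\rangle-\langle\gamma,e\rangle\big| .$$

The maximum is over $w\in V$, over $(\beta,\gamma)$ in the family of $h_w$, and over $q\perp y_w$ with $|q|\le1/2$.

At the point $(y_w,-e)$ with $|e|\le2$, the forms indexed by $w$ take the positive values $1+\beta+\langle\gamma,e\rangle$. The others are at most $1.1/20+1/2+1/5<0.9$ in absolute value. Hence

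$$\mathcal N(y_w,-e)=1+h_w(e)\qquad\text{for }|e|\le2. \tag{15}$$

For arbitrary $(x,e)$, the forms indexed by $w$ give

$$\mathcal N(y_w-x,-e)\ge1+h_w(e)+|x|/2-1.6\,|\langle y_w,x\rangle|. \tag{16}$$

The matrix $n^{-1}\sum_{w\in\mathcal S}y_wy_w^\top$ has Hilbert–Schmidt norm at most $(1/400+1/n)^{1/2}\le1/16$. So the average of $|\langle y_w,x\rangle|$ over $\mathcal S$ is at most $|x|/4$. From (13), (15) and (16),

$$\frac1n\sum_{w\in\mathcal S}\big(\mathcal N(y_w-x,-e)-\mathcal N(y_w,-e_{\mathcal S})\big)\ge|x|/10+\varepsilon^2|e-e_{\mathcal S}|. \tag{17}$$

Now put $\|\cdot\|=\mathcal N+(\varepsilon^2/2)|\cdot|$. This is a strictly convex norm, and $\|Y_t\|\le2$. The added term is $(\varepsilon^2/2)$-Lipschitz. By (17), $\mu_n=(0,e_{\mathcal S})$ whenever $\mathcal S=\{W_1,\dots,W_n\}$ is admissible.

On this event, (14) and (15) give $\varphi(\mu_n)\ge1/200$ for $\varepsilon$ small enough, whereas $\varphi(\mu)\le\varphi(0)=0$. The theorem follows from (11). □
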